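# A Short Convergence Proof for Distributed Convex Feasibility Algorithms with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiao, Liu, and Hu proved that a family of distributed projection and consensus algorithms solves feasible convex problems with coupling constraints. This paper gives a short, self-contained proof of their convergence theorems, including the most general ones, which allow time-varying doubly stochastic weights. Both kinds of update are shown to satisfy the same inequality, after which one accumulation point argument yields convergence, consensus, and feasibility together. No products of stochastic matrices are analyzed. The hypotheses are also weakened: each projection and each link need only be used infinitely often, and only one row of each weight matrix needs a uniform positive lower bound. The asynchronous algorithms retain the original rule that simultaneous updates do not overlap. Under the original interior point condition, the same inequality gives an exponential rate for the basic synchronous algorithm, for all relaxation parameters in $(0,2)$.**

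***Index Terms*—Convex feasibility problem, distributed algorithm, coupling constraints, doubly stochastic matrix, Fejér monotonicity**

## I. Introduction

A convex feasibility problem asks for a point satisfying finitely many closed convex constraints. Projection methods are the classical centralized way to find one [2]–[4]. When the constraints are held by different agents, local projections can be combined with averaging among neighbors, as in the projected consensus algorithm [5].

In projected consensus every agent stores the whole unknown vector. Xiao, Liu, and Hu [1] let each agent store only the blocks occurring in its own constraint. Their most general results, Theorems 5 and 6 of [1], establish convergence when agents may skip updates and may average with time-varying doubly stochastic weights.

The proof in [1] has four stages. It first shows that the projection displacements vanish. It then treats them as perturbations of a linear consensus system and obtains agreement from a geometric mixing estimate for matrix products [5, Prop. 1]. A two-case argument next gives uniqueness of the accumulation point, and a final limit gives feasibility. The mixing estimate requires every link to be used within a fixed time window.

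A shorter route is known when the weights come from a finite set. For a related algorithm, Fullmer and Morse [6, Sec. IV-B] use the Perron–Frobenius theorem to show that doubly stochastic matrices with positive diagonal are paracontractions. They then apply the theorem of Elsner, Koltracht, and Neumann [7] on finitely many paracontractions, and they observe that no time window is needed. That route does not cover Theorems 5 and 6 of [1], where infinitely many different matrices may occur.

The proof given here rests on the observation that, although there are infinitely many possible updates, they aim at only finitely many *sets*. Each update reduces the squared distance to every point of its set by at least a fixed multiple of the squared distance to that set. Agreement between copies can therefore be handled like any other constraint. The perturbed consensus analysis and the mixing theorem disappear, and the remaining three stages merge into one chain of implications. Apart from compactness, the only outside fact used is the variational inequality of the Euclidean projection.

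The individual ingredients are not new. The variance identity for doubly stochastic averaging appears in an equivalent form in [8, Lemma 1]. Confining the iterates near an accumulation point is a classical device for unrestricted products of operators; see [7] and [9, Lemma 7], and see [3], [4] for general frameworks with varying weights or operators. The proof in [1] also uses this device, but only for the local constraints and only after consensus has been established. The rate estimate uses the interior point argument of Gubin, Polyak, and Raik [2]. The contribution is the short proof obtained by treating both kinds of constraint at once, together with the weaker hypotheses it permits.

Section II formulates the problem. Section III describes the algorithms and states the results, which are proved in Section IV. Section V concludes.

*Notation:* We write $\mathcal I_m=\{1,\dots,m\}$. All norms are Euclidean. The distance to a nonempty closed convex set $\mathcal F$ is $d_{\mathcal F}$, and the projection onto it is $P_{\mathcal F}$. A matrix is doubly stochastic if its entries are nonnegative and every row and column sums to one.

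## II. Problem Formulation

We use the setting of [1, Problem 2]. Agent $i\in\mathcal I_m$ owns a variable $x_i\in\mathbb R^{n_i}$. Its constraint also involves the variables of its in-neighbors $\mathcal N_i^+\subseteq\mathcal I_m\setminus\{i\}$. Its out-neighbors form the set $\mathcal N_i^-=\{k: i\in\mathcal N_k^+\}$.

Each $k\in\mathcal N_i^-$ keeps a copy $x_{ik}$ of $x_i$, and we put $x_{ii}:=x_i$. Thus agent $i$ stores
$$\mathbf x_i=\big(x_{ii},(x_{ji})_{j\in\mathcal N_i^+}\big),$$
and the state of the network is $\mathbf x=(\mathbf x_i)_{i\in\mathcal I_m}\in\mathbb R^N$. Given local constraint sets $\mathcal F_i$, the task is to find $\mathbf x$ such that
$$\mathbf x_i\in\mathcal F_i\qquad\text{for all } i\in\mathcal I_m, \tag{1}$$
$$x_{ik}=x_{ii}\qquad\text{for all } i\in\mathcal I_m,\ k\in\mathcal N_i^-. \tag{2}$$
Let $\mathcal A_1$ and $\mathcal A_2$ be the sets defined by (1) and (2), respectively. Points of $\mathcal A_1\cap\mathcal A_2$ are called *solutions*.

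*Assumption 1 (Convexity and Feasibility):* Every $\mathcal F_i$ is closed and convex, and a solution exists.

## III. Algorithms and Main Results

### A. Elementary Operations

The algorithms are built from two operations $\mathbf x\mapsto\mathbf x^+$. To each we attach a closed convex *target* $\mathcal T\subseteq\mathbb R^N$. Variables that are not mentioned stay unchanged.

(i) *Relaxed projection.* Agent $i$, with a fixed parameter $\alpha_i\in(0,2)$, sets
$$\mathbf x_i^+=\mathbf x_i+\alpha_i\big(P_{\mathcal F_i}(\mathbf x_i)-\mathbf x_i\big). \tag{3}$$
The target is $\mathcal T=\{\mathbf y:\mathbf y_i\in\mathcal F_i\}$.

(ii) *Partial consensus.* Agent $i$ chooses a group $\mathcal S$ with $i\in\mathcal S\subseteq\{i\}\cup\mathcal N_i^-$ and a matrix $W=(w_{jk})_{j,k\in\mathcal S}$, and sets
$$x_{ij}^+=\sum_{k\in\mathcal S}w_{jk}\,x_{ik},\qquad j\in\mathcal S. \tag{4}$$
The target is $\mathcal T=\{\mathbf y: y_{ik}=y_{ii}\text{ for all }k\in\mathcal S\}$.

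The group and the matrix may change at every use. Since a target does not depend on $W$, there are only finitely many targets. Each contains every solution.

*Assumption 2 (Weights):* Every matrix used in (4) is doubly stochastic. There is one constant $\underline w>0$ such that, whenever agent $i$ performs (4), $w_{ik}\ge\underline w$ for all $k\in\mathcal S$.

*Assumption 3 (Infinite Appearances):* Each agent $i$ performs (3) infinitely often. For each $k\in\mathcal N_i^-$, it also performs (4) with $k\in\mathcal S$ infinitely often.

*Theorem 1:* Let $\mathbf u^0\in\mathbb R^N$ be arbitrary, and let each $\mathbf u^{s+1}$ be obtained from $\mathbf u^s$ by one operation (3) or (4). Under Assumptions 1–3, $\mathbf u^s$ converges to a solution.

### B. Synchronous and Asynchronous Algorithms

We keep the numbering of the algorithms in [1]. In round $t$, which takes $\mathbf x^t$ to $\mathbf x^{t+1}$, the agents in a set $\mathcal I_P^t$ perform (3). Each agent $i$ in a set $\mathcal I_Q^t$ performs (4) with a group $\mathcal S_i^t$.

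- *Algorithm 3 (generalized synchronous).* The projections are performed first, and the consensus operations are applied to the result.
- *Algorithm 1* is the case of Algorithm 3 with $\mathcal I_P^t=\mathcal I_Q^t=\mathcal I_m$, full groups $\mathcal S_i^t=\{i\}\cup\mathcal N_i^-$, and equal weights $1/|\mathcal S_i^t|$.
- *Algorithm 4 (generalized asynchronous).* All operations are applied simultaneously to $\mathbf x^t$. Each agent performs at most one, and the semaphore rule [1, Assumption 4] is imposed. Together these requirements read
$$\mathcal S_i^t\cap\mathcal I_P^t=\emptyset\qquad\text{for all } i\in\mathcal I_Q^t. \tag{5}$$
- *Algorithms 2 and 2b* are cases of Algorithm 4. The first uses equal weights. The second uses groups $\{i,k\}$, with a fixed positive doubly stochastic matrix for each pair $(i,k)$.

*Corollary 1:* Under Assumptions 1–3, and with (5) in the asynchronous cases, the iterates $\mathbf x^t$ of each of these algorithms converge to a solution from any initial point.

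*Remark 1:* Corollary 1 contains Theorems 1, 3, 4, 5, and 6 of [1].

- *Weights.* Assumption 6 of [1] makes the block of the weight matrix indexed by $\mathcal S_i^t$ doubly stochastic, with *all* entries at least $\underline w$. This implies Assumption 2. Equal weights satisfy Assumption 2 with $\underline w=1/m$, and Algorithm 2b satisfies it because it uses finitely many positive matrices.
- *Schedules.* Assumption 3 is Assumption 5 of [1], stated for each directed link. It is automatic for Algorithm 1. It also follows from Assumption 7 of [1], which additionally imposes the time window.

The remaining result, Theorem 2 of [1], is the case $\alpha_i\equiv1$ of the following statement. Put
$$a:=\min_{i\in\mathcal I_m}\alpha_i(2-\alpha_i)\in(0,1].$$

*Theorem 2:* Let Assumption 1 hold, and suppose that some solution $\mathbf x^{\rm o}$ has $\mathbf x_i^{\rm o}$ in the interior of $\mathcal F_i$ for every $i$. Choose $r>0$ so that the closed ball of radius $r$ about $\mathbf x^{\rm o}$ lies in $\mathcal A_1$, and choose $R>\max\{r,\|\mathbf x^0-\mathbf x^{\rm o}\|\}$. Then the iterates of Algorithm 1 and their limit $\mathbf x^*$ satisfy
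$$\|\mathbf x^t-\mathbf x^*\|\le 2R\,\big(1-ar^2/R^2\big)^{(t-1)/2},\qquad t\ge1.$$

## IV. Convergence Proof

### A. One Inequality for Both Operations

*Lemma 1:* Let Assumptions 1 and 2 hold, and let $\mathbf x\mapsto\mathbf x^+$ be an operation with target $\mathcal T$. Then
$$\|\mathbf x^+-\mathbf y\|^2\le\|\mathbf x-\mathbf y\|^2-c\,d_{\mathcal T}(\mathbf x)^2\qquad\text{for all }\mathbf y\in\mathcal T, \tag{6}$$
where $c=a$ for (3) and $c=\underline w$ for (4).

*Proof:* For (3), let $\mathbf e=P_{\mathcal F_i}(\mathbf x_i)-\mathbf x_i$, so that $\|\mathbf e\|=d_{\mathcal T}(\mathbf x)$. The projection inequality $\langle\mathbf e,P_{\mathcal F_i}(\mathbf x_i)-\mathbf y_i\rangle\le0$ gives $\langle\mathbf e,\mathbf x_i-\mathbf y_i\rangle\le-\|\mathbf e\|^2$. Hence
$$\|\mathbf x_i+\alpha_i\mathbf e-\mathbf y_i\|^2\le\|\mathbf x_i-\mathbf y_i\|^2-\alpha_i(2-\alpha_i)\|\mathbf e\|^2 .$$

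For (4), the point $x_{ij}^+$ is the mean of the $x_{ik}$ with weights $w_{jk}$. Expanding squares about this mean gives
$$\sum_{k\in\mathcal S}w_{jk}\|x_{ik}-y_{ii}\|^2-\|x_{ij}^+-y_{ii}\|^2=\sum_{k\in\mathcal S}w_{jk}\|x_{ik}-x_{ij}^+\|^2 .$$
Sum over $j\in\mathcal S$. On the left, use that the columns of $W$ sum to one and that $y_{ik}=y_{ii}$ for $k\in\mathcal S$. On the right, keep only the row $j=i$. This yields
$$\|\mathbf x-\mathbf y\|^2-\|\mathbf x^+-\mathbf y\|^2\ \ge\ \underline w\sum_{k\in\mathcal S}\|x_{ik}-x_{ii}^+\|^2\ \ge\ \underline w\,d_{\mathcal T}(\mathbf x)^2 .$$
The last step holds because replacing every $x_{ik}$, $k\in\mathcal S$, by $x_{ii}^+$ turns $\mathbf x$ into a point of $\mathcal T$. ■

### B. Convergence of the Algorithms

*Proof of Theorem 1:* Let $\mathcal T_s$ be the target of step $s$. A solution $\mathbf y$ lies in every target, so by (6) the sequence $\|\mathbf u^s-\mathbf y\|^2$ is nonincreasing and its decrements tend to zero. Thus $\{\mathbf u^s\}$ has an accumulation point $\mathbf p$, and (6) gives $d_{\mathcal T_s}(\mathbf u^s)\to0$.

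The targets are closed and finite in number. Hence there is $\delta>0$ such that any target at distance less than $2\delta$ from $\mathbf p$ contains $\mathbf p$. Choose $s_0$ such that $\|\mathbf u^{s_0}-\mathbf p\|<\delta$ and $d_{\mathcal T_s}(\mathbf u^s)<\delta$ for all $s\ge s_0$. For $s\ge s_0$, the triangle inequality, the choice of $\delta$, and (6) give in turn
$$\|\mathbf u^s-\mathbf p\|<\delta\ \Rightarrow\ d_{\mathcal T_s}(\mathbf p)<2\delta\ \Rightarrow\ \mathbf p\in\mathcal T_s\ \Rightarrow\ \|\mathbf u^{s+1}-\mathbf p\|\le\|\mathbf u^s-\mathbf p\| .$$
By induction, all four statements hold for every $s\ge s_0$. Since $\mathbf p$ is an accumulation point, the fourth gives $\mathbf u^s\to\mathbf p$. The third, together with Assumption 3, shows that $\mathbf p$ satisfies every constraint in (1) and (2). ■

*Proof of Corollary 1:* Each operation reads and writes only its own block of variables. Projections by different agents have disjoint blocks, and so do consensus operations by different agents. Under (5), a consensus block is also disjoint from every projection block of the same round, because $x_{ik}$ is stored in $\mathbf x_k$.

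Operations performed simultaneously can therefore be performed one after another with the same result. This produces a sequence $\{\mathbf u^s\}$ as in Theorem 1, with $\mathbf x^t=\mathbf u^{s(t)}$, where $s(t)$ counts the operations before round $t$. Assumption 3 gives $s(t)\to\infty$, and the claim follows. ■

*Remark 2:* Section V-C of [1] describes the general consensus operation as not being a paracontraction. By (6) it is one: it fixes its target pointwise, and it moves any other point strictly closer to every point of the target.

That qualitative property would not suffice, however, when infinitely many matrices are allowed. Average two unequal copies repeatedly, using positive doubly stochastic matrices with off-diagonal entries $2^{-s-2}$, $s\ge0$. Every step is a paracontraction, yet the difference of the copies is multiplied in the limit by $\prod_{s\ge0}(1-2^{-s-1})>0$. The uniform constant in (6) excludes this behavior.

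### C. Convergence Rate

*Proof of Theorem 2:* Fix $t\ge1$, and write $d=d_{\mathcal A_1}(\mathbf x^t)$ and $D_t=d_{\mathcal A_1\cap\mathcal A_2}(\mathbf x^t)$. The preceding consensus stage leaves $\mathbf x^t\in\mathcal A_2$, and (6) gives $\|\mathbf x^t-\mathbf x^{\rm o}\|\le R$.

If $d>0$, put $\mathbf q=P_{\mathcal A_1}(\mathbf x^t)$ and consider
$$\mathbf v=\frac{r\mathbf x^t+d\,\mathbf x^{\rm o}}{r+d}=\frac r{r+d}\,\mathbf q+\frac d{r+d}\Big(\mathbf x^{\rm o}+\frac rd(\mathbf x^t-\mathbf q)\Big).$$
The first expression is a convex combination of points of $\mathcal A_2$, and the second is a convex combination of points of $\mathcal A_1$. Hence $\mathbf v$ is a solution, and
$$D_t\le\|\mathbf x^t-\mathbf v\|\le Rd/r .$$
The bound $D_t\le Rd/r$ also holds when $d=0$.

Let $\mathbf y$ be the solution nearest to $\mathbf x^t$, and apply (6) to all operations of round $t$. Since $\sum_i d_{\mathcal F_i}(\mathbf x_i^t)^2=d^2$,
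$$D_{t+1}^2\le\|\mathbf x^{t+1}-\mathbf y\|^2\le D_t^2-ad^2\le(1-ar^2/R^2)\,D_t^2 .$$
Later operations do not increase the distance to $\mathbf y$, so $\|\mathbf x^*-\mathbf y\|\le D_t$ and therefore $\|\mathbf x^t-\mathbf x^*\|\le2D_t$. The result follows from $D_1\le R$. ■

## V. Conclusion and Future Works

All six convergence theorems of [1] follow from inequality (6). For feasible closed convex constraints and doubly stochastic weights satisfying Assumption 2, convergence requires only that each projection and each link be used infinitely often, and that simultaneous operations act on disjoint variables.

The column sums of the weight matrices are used exactly once, in Lemma 1. Example 5 of [1] shows that this condition cannot simply be omitted. It remains of interest to find weaker conditions on the weights under which an inequality like (6) still holds.
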